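# The Exact Budget for Clustering into Many Small Clusters from Noisy Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the clustering of items from noisy answers to binary questions when the number $K$ of clusters is proportional to the number of items, as in entity resolution. Each cluster has $s$ items of possibly different hardness, and its answer statistics are random and unknown. We prove that the smallest number of answers for which the error rate can vanish is $(b_A+o(1))K\log K$, where $b_A$ is the value of an optimization problem involving one cluster and one question. The lower bound holds for every adaptive algorithm, however many questions are available. It is attained in polynomial time with a bounded number of rounds. Below the threshold, the largest recoverable fraction of clusters is proportional to the budget. The main step is a decoupling result: until some items have been linked, no algorithm can usefully coordinate the questions it asks about them. For symmetric two-valued attributes and equal hardness, we obtain closed forms for pairs at every noise level and for every cluster size at low noise. They show that adaptivity is useless at low noise, but can reduce the leading constant at higher noise even when all items are equally hard.

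## 1 Introduction

Many labeling tasks have almost as many classes as items. A conservation group wants to know which photographs show the same animal, and a retailer wants to know which listings describe the same product. Crowd workers can help by answering simple questions about single items, such as "Is the left ear notched?". Their answers are noisy, and nobody holds a list of the correct answers for each animal.

Ariu, Ok, Proutiere and Yun [1] introduced a model for clustering from such answers. They asked for the best achievable performance and for the gain brought by adaptive selection. For a fixed number of clusters, they proved lower bounds, matched them in order under uniform selection, and proposed an adaptive heuristic. In that regime each cluster has many items, so its answer statistics can be learned at negligible cost.

This paper answers both questions, with exact constants, when clusters have bounded size. Learning the clusters then costs as much as classifying the items. The problem no longer splits into one hypothesis test per item, because the value of an answer depends on what was asked about the item's unknown partners.

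### 1.1 Problem setting and feedback model

There are $K$ clusters and $s\ge2$ *sources*, such as cameras or files. Each cluster contains one item from each source, so there are $n=sK$ items. The items of each source are assigned to the clusters by an independent uniform bijection.

Feedback follows [1]. Each of $T$ users receives one of $L$ questions and a list of $w$ items. For an item of source $a$ in cluster $k$, the answer to question $\ell$ is $+1$ with probability $q_a(p_{k\ell})$ and $-1$ otherwise, where
$$q_a(x)=h_ax+(1-h_a)(1-x).$$
Given $p$ and the clusters, answers are independent. The selection of (list, question) pairs is *adaptive* if it may depend on earlier answers, and *nonadaptive* otherwise.

The *error rate* is the expected fraction of misclassified items under the best labeling of the output. A cluster is *recovered* if it equals one of the output sets. The error rate vanishes if and only if the expected fraction of recovered clusters tends to one.

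**Item hardness.** The parameter $h_a\in(1/2,1]$ is the hardness of the items of source $a$; smaller values mean noisier answers. The learner is told the source of each item. Section 4 removes this side information for adaptive selection when the $h_a$ are distinct, and in our closed-form results with equal hardness.

**Assumptions.** Logarithms are natural, $H$ denotes entropy, and $N:=\log K$. We let $K\to\infty$ with $s$, $h$ and $\nu$ fixed.

- **(A1)** The $p_{k\ell}$ are i.i.d. with a law $\nu$ whose support $\mathcal X\subset(0,1)$ is finite and has at least two points. The learner knows $\nu$ and $h$, but not $p$.
- **(A2)** $L/N\to\lambda\in(1/H(\nu),\infty]$.

If $\lambda<1/H(\nu)$, most rows of $p$ coincide with many other rows, and clustering is impossible.

**Illustrative example.** In the *symmetric model*, $\nu$ is uniform on two points $\{x_0,1-x_0\}$, all $h_a$ are equal, and $\lambda=\infty$. Each attribute is then a fair bit, and each answer is wrong with some probability $\delta\in(0,1/2)$. Take $s=2$ and $\delta=1/4$. If $p$ were known, about $7.6\log K$ answers per item would be needed, with or without adaptivity, since feedback does not increase channel capacity [2]. With $p$ unknown, the formulas below give about $18.4\log K$ for nonadaptive selection and $12.6\log K$ for adaptive selection.

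### 1.2 Main contributions

**Likelihood ratios.** Let $y$ be a collection of answers, each tagged with its source and question. Write $P(y\mid x)$ for its probability when all the answers come from one cluster with row $x$, and $P(y)$ for the average over $x\sim\nu^{\otimes L}$. Let $y^G$ be the answers whose source lies in $G\subset[s]$. For a family $\mathcal P$ of disjoint sets of sources, set
$$\Lambda_{\mathcal P}(y)=\frac{P(y^{\cup\mathcal P})}{\prod_{G\in\mathcal P}P(y^G)}.$$
This ratio is a product over questions, and each factor is at most $(\min_x\nu(x))^{-s}$. One more answer changes $\log\Lambda_{\mathcal P}$ by $O(1)$.

**Protocols.** A *hierarchy* is a sequence of partitions $\Pi_0,\dots,\Pi_J$ of $[s]$, from the singletons to $\{[s]\}$, in which $\Pi_j$ is obtained by merging two or more blocks of $\Pi_{j-1}$ into one set $A_j$. A *cut* at stage $j$ is a partition of $A_j$ into at least two unions of blocks of $\Pi_{j-1}$.

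A *protocol* $\mathcal S$ has a fixed hierarchy and acts on one cluster and one question, with parameter $x\sim\nu$. It first draws a seed $U$ independent of $x$. In stage $j=1,\dots,J$, each block of $\Pi_{j-1}$ queries its own sources one at a time until it decides to stop. Its decisions depend only on $U$ and on the answers received so far by its own sources.

The *transcript* $Y$ lists the (source, answer) pairs of each block in each stage, and $Y^j$ is its part through stage $j$. Let $c(\mathcal S)$ be the expected number of queries, assumed finite. For a cut $\mathcal P$ at stage $j$, let
$$I_{j,\mathcal P}(\mathcal S)=\mathbb E\log\Lambda_{\mathcal P}(Y^j).$$
Define
$$b_A=\inf\big\{t\,c(\mathcal S):\ 0<t\le\lambda,\ t<\infty,\ \ t\,I_{j,\mathcal P}(\mathcal S)\ge|\mathcal P|-1\text{ for all }j\text{ and all cuts }\mathcal P\big\}.\tag{1}$$
Here $tN$ represents the number of questions used. Define $b_{NA}$ in the same way from *fixed-size* protocols, in which $J=1$ and the seed determines the number of queries to each source.

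**Fundamental limits.**

*(Nonadaptive selection)* A vanishing error rate requires $Tw\ge(b_{NA}-o(1))K\log K$ (Theorem 1).

*(Adaptive selection)* With $Tw\le bK\log K$, no algorithm recovers on average more than a fraction $b/b_A+o(1)$ of the clusters (Theorem 2). This is our main result.

**Algorithms.** Both limits are attained when $w=o(K)$ (Theorem 3). Hence, if $Tw/(K\log K)\to b$,
$$\boxed{\ \sup_{\text{adaptive algorithms}}\mathbb E[\text{fraction of clusters recovered}]\ \longrightarrow\ \min\{1,\ b/b_A\}.\ }$$

## 2 Related work

Khetan and Oh [3] showed that adaptivity helps in crowdsourcing when tasks differ in difficulty, and [1] brought this theme to clustering with several questions. Graf, Thuot and Verzelen [4] study adaptive (item, feature) queries for two clusters, with bounds that match up to logarithmic factors in some cases. Other work on active clustering observes whole feature vectors [5, 6] or asks same-cluster questions [7]. The statistical difficulty of having many small clusters is discussed in [8].

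The closest results concern the alignment of databases whose entries are given in advance. Cullina, Mittal and Kiyavash [9] treat exact alignment. Shirani, Garg and Erkip [10] show that mutual information sets the threshold for almost exact alignment. Wee, Yang, Fan and Mao [11] show that additional Gaussian views lower the threshold. Wang and Hu [12] analyze multi-view matching through shared information, a minimum over partitions that originates in secret key agreement [13].

The cut constraints in (1) have this known form, and Theorem 1 is a variant of these results that we include for comparison. In active de-anonymization [14], queries are adaptive, but the attacker starts with a reference database. We know of no earlier sharp threshold for a problem in which all the records to be linked are acquired adaptively.

Our proof uses conditioning on a small sample to reduce dependence [15, 16], Marton's coupling inequality [17], and the wringing technique of Dueck [18] and Ahlswede [19]. The passage to a single question is in the spirit of parallel repetition [20]. The main new ingredient is Lemma 2.

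## 3 Information-theoretical limits

Write $\mathrm{TC}(V_1;\dots;V_r)=\sum_iH(V_i)-H(V_1,\dots,V_r)$ for the total correlation. Given the seed, the parts of a cut produce their transcripts without communicating. So $\Lambda_{\mathcal P}(Y^j)$ is the ratio of their joint law to the product of their marginals, and $I_{j,\mathcal P}$ is their total correlation given $U$. In particular $\mathbb E[1/\Lambda_{\mathcal P}(Y^j)]\le1$. Since $\Lambda_{\mathcal P}(Y^j)$ is also bounded above, uniformly over protocols,
$$\mathbb E\big[\log^2\Lambda_{\mathcal P}(Y^j)\big]=O(1).\tag{2}$$

The following continuity property is proved in Appendix A.

**Proposition 1.** *We have $0<b_A\le b_{NA}<\infty$. There is a constant $\kappa$ such that, for all small $\epsilon>0$:*

1. *If $t\le\lambda$ and $tI_{j,\mathcal P}(\mathcal S)\ge(1-2\epsilon)(|\mathcal P|-1)$ for all cuts, then $tc(\mathcal S)\ge b_A-\kappa\epsilon$.*
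2. *Some $t<\lambda$ and some protocol with a bounded number of queries satisfy $tI_{j,\mathcal P}(\mathcal S)\ge(1+2\epsilon)(|\mathcal P|-1)$ for all cuts, and $tc(\mathcal S)\le b_A+\kappa\epsilon$.*

*The same holds for $b_{NA}$ and fixed-size protocols.*

For the lower bounds, we let the algorithm make its $Tw=O(KN)$ queries one at a time. We take it to be deterministic by fixing its randomness. Renaming the questions in order of first use, we may assume $L\le K^2$.

The *history* of a set of items is the chronological list of their queries. Each entry consists of an *action* (time, source, question) and an answer. A *$G$-piece* is the set of items of one cluster whose sources lie in $G$.

**Lemma 1.** *Fix $\epsilon>0$. Call a cluster weak if its final history satisfies $\Lambda_{\mathcal P}\le K^{(1-\epsilon)(|\mathcal P|-1)}$ for some partition $\mathcal P$ of $[s]$ with $|\mathcal P|\ge2$. Under any algorithm, the expected number of weak clusters that are recovered is $o(K)$.*

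*Proof.* Fix $\mathcal P$ with $r\ge2$ parts and a set $\mathcal C$ of $v$ clusters. Condition on the items and rows of all other clusters and, for each $G\in\mathcal P$, on the unordered collection of $G$-pieces of $\mathcal C$. The assembly of these pieces into clusters is uniform over $(v!)^{r-1}$ possibilities.

Let $Q$ be the law of the run when every piece receives its own independent row. The joint probability of an assembly and a run is
$$(v!)^{1-r}\,Q(\text{run})\prod_{k\in\mathcal C}\Lambda_{\mathcal P}(\text{history of }k).$$
For each run, at most one assembly makes all clusters of $\mathcal C$ recovered. So they are all recovered and weak for $\mathcal P$ with probability at most $(eK^{1-\epsilon}/v)^{(r-1)v}$. Take $v=\lceil\beta K\rceil$ for any fixed $\beta>0$. The union bound over at most $2^K$ sets $\mathcal C$ and finitely many $\mathcal P$ tends to zero. ∎

### 3.1 Nonadaptive selection strategy

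**Theorem 1.** *If $Tw\le bK\log K$ with $b<b_{NA}$, the error rate of every nonadaptive algorithm is bounded away from zero.*

*Proof.* Choose $b'$ and $\epsilon$ with $b<b'<b_{NA}-\kappa\epsilon$, and condition on the assignment of items to clusters. At least $(1-b/b')K$ clusters receive at most $b'N$ queries.

For such a cluster, let $tN$ be the number of distinct questions asked. If $t=0$, the cluster is weak. Otherwise, picking one of these questions uniformly and copying its query counts defines a fixed-size protocol with $tc\le b'$ and $t\le\lambda+o(1)$. By Proposition 1, some cut has $tI_{1,\mathcal P}\le(1-2\epsilon+o(1))(|\mathcal P|-1)$.

The cluster's $\log\Lambda_{\mathcal P}$ is a sum of independent terms. Its mean is $NtI_{1,\mathcal P}$ and, by (2), its variance is $O(N)$. So the cluster is weak with probability $1-o(1)$, and Lemma 1 applies. ∎

### 3.2 Adaptive selection strategy

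**Theorem 2.** *If $Tw\le bK\log K$, the expected number of clusters recovered by any algorithm is at most $(b/b_A+o(1))K$.*

We prove the theorem after stating two consequences, whose proofs are in Appendix D.

**Application to the symmetric model.** Let $\theta=1-2\delta$, $\theta_d=\tanh(d\operatorname{artanh}\theta)$, and
$$\psi(u)=\tfrac12\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big].$$

**Corollary 1.** *In the symmetric model with $s=2$,*
$$b_A=\min_{d\in\{1,2,\dots\}}\frac{2d\,\theta_d}{\theta\,\psi(\theta_d^2)}.$$
*An optimal protocol repeats the question on each item until one answer leads by $d$. Moreover, $b_A<b_{NA}$ if and only if $d=1$ is not a minimizer.*

The optimal rule is thus Wald's sequential test [21], run separately on each (item, question) pair. Numerically, $d=1$ ceases to be optimal at $\delta\approx0.088$.

**Corollary 2.** *There is an absolute constant $\delta_0>0$ such that, in the symmetric model with $\delta\le\delta_0$ and any $s\ge2$,*
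$$b_A=b_{NA}=\frac{s(s-1)}{s\log2-H(X_1,\dots,X_s)},$$
*where $X_1,\dots,X_s$ are $s$ noisy answers about the same attribute. An optimal protocol queries each item once.*

*Proof of Theorem 2.* Fix $b'\in(0,b_A)$ and a small $\epsilon$ with $b'<b_A-\kappa\epsilon$. We attach a hierarchy to each cluster, show that its blocks are queried almost independently, and extract a protocol.

*Step 1. The hierarchy of a cluster.* For the analysis, maintain a partition of $[s]$ for each true cluster, starting from the singletons. For a nonempty family $\mathcal B$ of current blocks, let
$$g(\mathcal B)=\log\Lambda_{\mathcal B}-(1-\epsilon)(|\mathcal B|-1)N,$$
computed on the cluster's current history. After each query, if $\max g>0$, merge the blocks of a maximizing family $\mathcal A$, breaking ties by a fixed rule.

All values of $g$ are at most zero before each query. This is true initially. A query affects only the families that cover the queried item, and $\mathcal A$ is one of them. After the merge, a family containing the new block has value $g(\mathcal B')-g(\mathcal A)\le0$, where $\mathcal B'$ is the family obtained by undoing the merge.

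Call a cluster *completed* once its partition is $\{[s]\}$. If this happens within its first $b'N$ queries, its history $z$ up to that moment is its *record*. The merges divide $z$ into stages. The *profile* of $z$ consists of the hierarchy and the number of queries to each source in each stage. Let $z^j$ be the part of $z$ through stage $j$, and $z^{j,G}$ its restriction to the sources in $G$. Every record satisfies
$$\log\Lambda_{\mathcal B}(z^j)\le(1-\epsilon)(|\mathcal B|-1)N+O(1)\quad\text{for all nonempty }\mathcal B\subset\Pi_{j-1},\tag{3}$$
$$\log\Lambda_{\mathcal P}(z^j)\ge(1-\epsilon)(|\mathcal P|-1)N\quad\text{for all cuts }\mathcal P\text{ at stage }j.\tag{4}$$
Inequality (3) holds because one query changes $g$ by $O(1)$. In (4), the difference between the two sides is $g(\mathcal A)-\sum_{G\in\mathcal P}g(\mathcal A_G)$, where $\mathcal A_G$ is the family of blocks inside $G$. The term of the sum that covers the last queried item is at most $g(\mathcal A)$, and the others are at most zero.

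*Step 2. Decoupling.* Consider histories of a fixed length. A *policy* $\pi(z)$ is a product of conditional probabilities of each action given the preceding entries. A *predictor* $f(z)$ is a product of conditional probabilities of each answer given its action and the preceding entries. Every law on histories factors as $\pi f$, and every such product is a law. Both $P(\cdot\mid x)$ and $P(\cdot)$ are predictors.

**Lemma 2.** *Suppose that, along a sequence of $K$, the probability that a given cluster has a record is bounded away from zero. Then for large $K$ in this sequence there are a law $\mu$ on records with a common profile, and policies $\pi,\pi_{j,B}$, such that for all $z$ and $j$,*
$$\mu(z)\le N^{O(1)}P(z)\,\pi(z),\tag{5}$$
$$\mu(Z^j=z^j)\le N^{O(1)}P(z^j)\prod_{B\in\Pi_{j-1}}\pi_{j,B}(z^{j,B}).\tag{6}$$

Apart from the factor $N^{O(1)}$, the right side of (6) is the law obtained when the blocks share a row but each chooses its queries alone. The idea of the proof, given in Appendix B, is that coordinated queries would reveal which pieces belong together. An observer could then link the pieces better than the likelihood of the answers allows.

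*Step 3. Reduction to one question.* The policies in (6) may still use the answers to one question when handling another. The next lemma, proved in Appendix C, shows that this brings no gain.

**Lemma 3.** *If laws as in Lemma 2 exist for infinitely many $K$, then some protocol $\mathcal S$ and some finite $t\le\lambda$ satisfy $tc(\mathcal S)\le b'$ and $tI_{j,\mathcal P}(\mathcal S)\ge(1-2\epsilon)(|\mathcal P|-1)$ for all cuts.*

This conclusion contradicts Proposition 1. So the expected number of clusters with a record is $o(K)$. A cluster that is never completed is weak, and Lemma 1 covers it. Every other cluster receives more than $b'N$ queries, so there are at most $bK/b'$ of them. Letting $b'\uparrow b_A$ proves the theorem. ∎

## 4 Algorithms

Take $\mathcal S$, $t$ and $\epsilon$ from part 2 of Proposition 1. The algorithm keeps, for each block $B$, a pool of candidate $B$-pieces.

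> **Algorithm 1.**
>
> **Initialization.** Select $\lfloor tN\rfloor$ questions and draw an independent seed $U_\ell$ for each. The pool of $\{a\}$ consists of the items of source $a$.
>
> **For** $j=1,\dots,J$:
>
> 1. **Collect answers.** For each $B\in\Pi_{j-1}$, each candidate in its pool and each selected question $\ell$, run the stage-$j$ rule of $B$ with seed $U_\ell$.
> 2. **Merge.** Scan the tuples formed by one candidate from each block merged into $A_j$. Accept a tuple if it is disjoint from those already accepted and its answers satisfy $\Lambda_{\mathcal P}\ge K^{(1+\epsilon)(|\mathcal P|-1)}$ for every cut $\mathcal P$. The accepted tuples form the pool of $A_j$.
>
> **Output** the pool of $[s]$, and group the remaining items arbitrarily. Halt early if the budget runs out.

**Theorem 3.** *Let $w=o(K)$ and $Tw\ge bK\log K$.*

1. *If $b>b_A$ and $\epsilon$ is small, Algorithm 1 has vanishing error rate. It uses $O(1)$ rounds of selection and $O(K^s\log K)$ operations. If $b>b_{NA}$, it can be made nonadaptive.*
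2. *If $b\le b_A$, any fraction $\beta<b/b_A$ of the clusters can be recovered adaptively, with probability tending to one.*
3. *If the $h_a$ are distinct, the adaptive statements hold when the sources are hidden.*

*Proof.* *Step 1. Ideal transcripts.* Draw in advance a sequence of answers for each (item, question) pair. The *ideal transcript* of a cluster is what $\mathcal S$ produces from these answers and the seeds. A candidate that is a true piece was built from true pieces, so it carries its part of the ideal transcript.

By the law of large numbers over questions, a cluster's ideal transcript passes all the tests with probability $1-o(1)$. Now consider a false tuple of ideal pieces. Grouping its pieces by true cluster gives a cut $\mathcal P$. Given the seeds, the groups are independent, so $\mathbb E\Lambda_{\mathcal P}=1$. There are at most $K^{|\mathcal P|}$ tuples with this cut. By Markov's inequality, the expected number that pass is at most $K^{1-\epsilon}$.

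*Step 2. Errors do not spread.* Suppose that each pool differs from the set of true pieces in $o(K)$ elements. An accepted false tuple either contains a false candidate or was counted in Step 1. Accepted tuples are disjoint, so only $o(K)$ of them are false, and each of these blocks at most $s$ true tuples. The new pool therefore has the same property with probability $1-o(1)$. Induction on $j$ shows that the error rate vanishes.

*Step 3. Budget.* By the law of large numbers, the ideal transcripts use $(tc(\mathcal S)+o(1))KN$ queries in probability. False candidates use $o(KN)$ queries, since $\mathcal S$ is bounded.

Run the rules of a stage in parallel, one query per rule in each round. This takes $O(1)$ rounds. In each round, pack the requests for each question into lists of $w$ items and pad the last list. Padding costs $O(wN)=o(KN)$ answers. A fixed-size protocol gives nonadaptive selection. This proves part 1.

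*Step 4. Parts 2 and 3.* Spare questions exist because $t<\lambda$. For part 2, take $\epsilon$ small, and choose $d$ and $\mathcal D\subset\mathcal X^d$ with $\beta<\nu^{\otimes d}(\mathcal D)<b/(tc(\mathcal S))$. Ask $d$ spare questions $\lceil\sqrt N\rceil$ times about every item. This identifies the item's $d$ parameters with probability $1-o(1)$. Run Algorithm 1 on the items whose estimate lies in $\mathcal D$.

For part 3, first ask $\lceil\sqrt N\rceil$ spare questions twice about every item. The product of the two answers has mean $(2h_a-1)^2\,\mathbb E_\nu(2x-1)^2$, so the item's source is identified with probability $1-o(1)$.

Both preliminary phases cost $o(KN)$ answers and misplace $o(K)$ items, which Step 2 tolerates. ∎

The optimal protocols in Corollaries 1 and 2 have one stage and treat all sources alike. For these, one can keep a single pool and scan all sets of $s$ items, with the same proof. So the values of $b_A$ in both corollaries are also the exact thresholds for $K$ clusters of size $s$ with no side information about sources.

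## 5 Conclusion

We determined the exact budget for adaptive clustering from noisy binary feedback when clusters have a fixed size. An optimal algorithm only needs to treat each question separately and to pool the answers of items it has already linked.

Three questions remain open. We do not know a general rule for the optimal hierarchy in (1). When sources are hidden and some hardness values coincide, Theorem 2 still applies, but we proved it tight only in the cases of Corollaries 1 and 2. Finally, the case where sizes and hardness profiles vary across clusters in an unknown way is not covered.

## Appendix A. Proof of Proposition 1

Since $I_{j,\mathcal P}(\mathcal S)=O(c(\mathcal S))$, we have $b_A>0$.

Fix $t_0\in(1/H(\nu),\lambda)$. For any hierarchy, let $\mathcal S_0$ query every source a large fixed number of times in stage 1, and never again. As this number grows, $I_{j,\mathcal P}(\mathcal S_0)\to(|\mathcal P|-1)H(\nu)$. So we can arrange $t_0I_{j,\mathcal P}(\mathcal S_0)\ge(1+\kappa_0)(|\mathcal P|-1)$ for all cuts and some $\kappa_0>0$. In particular $b_{NA}<\infty$.

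Take $(t,\mathcal S)$ as in part 1 and put $v=5\epsilon/\kappa_0$. Use the seed to mix $\mathcal S$ and $\mathcal S_0$ in proportions $(1-v)t:vt_0$, and replace $t$ by $(1-v)t+vt_0<\lambda$. The new pair satisfies the constraints with factor $1+3\epsilon$ and has cost at most $tc(\mathcal S)+O(\epsilon)$. This proves part 1.

For part 2, apply this mixture to a pair within $\epsilon$ of the infimum. Then truncate: once a block has made $M$ queries in a stage, it and all later blocks containing it stop querying. The cost does not increase. By (2), each $I_{j,\mathcal P}$ converges to its original value as $M\to\infty$. Both operations preserve fixed-size protocols. ∎

## Appendix B. Proof of Lemma 2

In this proof, $\lesssim$ means "at most, up to an additive $O(\log N)$".

*Step 1. Nearly independent records.* There are $N^{O(1)}$ profiles, so one has probability $\alpha\ge N^{-O(1)}$. Let $R_k$ be the record of cluster $k$ if it has a record with this profile, and $\perp$ otherwise. The $R_k$ are exchangeable and take $e^{O(N^2)}$ values.

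Put $m=\lfloor K^{1-\epsilon/2}\rfloor$. The entropies $H_u=H(R_{u+1}\mid R_1,\dots,R_u)$ are nonincreasing and $O(N^2)$. So some $u\le K^{1-\epsilon/4}$ has $H_u-H_{u+m}\le K^{-\epsilon/5}$. Let $S=(R_1,\dots,R_u)$, and form $\lfloor(K-u)/m\rfloor$ disjoint *batches* of $m$ other clusters. The conditional total correlation of a batch given $S$ is $\sum_{i<m}(H_u-H_{u+i})\le mK^{-\epsilon/5}$.

Hence there is a value $S_0$ such that:

- $\mathbb P(S=S_0)\ge\exp(-K^{1-\epsilon/5})$;
- given $S=S_0$, each batch has total correlation at most $mK^{-\epsilon/6}$;
- the law $\rho$ of $R_{u+1}$ given $S=S_0$ has $\rho(R\ne\perp)\ge\alpha/2$.

Indeed, the first two properties fail with probability $O(K^{-\epsilon/30})$, and the third holds with probability at least $\alpha/2$.

Let $\rho^*=\rho(\cdot\mid R\ne\perp)$. For each $j$ and $G$, factor the law of $z^{j,G}$ under $\rho^*$ as $\rho_{j,G}=\pi_{j,G}f_{j,G}$, a policy times a predictor. Records of probability at least $e^{-O(N^2)}$ carry half of the mass. On them, the logarithms of $\pi_{j,G}$, $f_{j,G}$ and $P(z^{j,G})$ are $O(N^2)$ in absolute value. Rounding these logarithms to integers yields a set $\mathcal T$ with $\rho^*(\mathcal T)\ge N^{-O(1)}$ on which each varies by at most one. We show that $\mu=\rho^*(\cdot\mid\mathcal T)$ satisfies the lemma.

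Fix $j$ and let $\mathcal T_j=\{z^j:z\in\mathcal T\}$. Write $\rho_G,\pi_G,f_G,P_G$ for the values at $z^{j,G}$, for any $z\in\mathcal T$. The choice of $z$ affects them by constant factors only. For a partition $\mathcal Q$ of $[s]$, set
$$F(\mathcal Q)=(|\mathcal Q|-1)\log m+\sum_{G\in\mathcal Q}\log\rho_G-\log\rho_{[s]}.$$

*Step 2. A counting inequality.* Let $\mathcal P$ be a partition of $[s]$ with $r$ parts. Let $F^*(\mathcal P)$ be the maximum of $F$ over the coarsenings of $\mathcal P$, including $\mathcal P$ itself. We claim that, both for $\tilde f_G=f_G$ and for $\tilde f_G=P_G$,
$$(r-1)\log m+\sum_{G\in\mathcal P}\log\tilde f_G-\log P_{[s]}\lesssim F^*(\mathcal P).\tag{7}$$
We prove this by bounding the probability of one event from below and from above.

**The event and the lower bound.** Call a tuple $(k_G)_{G\in\mathcal P}$ of clusters, not necessarily distinct, *plausible* if the histories $R_{k_G}^{j,G}$ together form an element of $\mathcal T_j$. The time stamps determine how these histories interleave.

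Suppose first that the records of a batch are i.i.d. with law $\rho$. The coincidences among the $k_G$ define a coarsening $\mathcal Q$ of $\mathcal P$. The expected number of plausible tuples with this pattern is at most
$$m^{|\mathcal Q|}\sum_{z\in\mathcal T_j}\prod_{G\in\mathcal Q}\rho_{j,G}(z^G)=O\big(me^{F(\mathcal Q)}\big).$$
Set $m'=\lfloor\rho(\mathcal T)m/2\rfloor$ and $D=Nme^{F^*(\mathcal P)}/m'$, so that $\log D\lesssim F^*(\mathcal P)$. Call a set of $m'$ clusters *good* if all its records lie in $\mathcal T$ and it contains at most $m'D$ plausible tuples.

Marton's inequality [17] states that a law on $m$ coordinates at relative entropy $\Delta$ from a product law can be coupled with it at expected Hamming distance at most $\sqrt{m\Delta/2}$. Given $S=S_0$, a batch can thus be coupled with an i.i.d. sample with at most $mK^{-\epsilon/12}=o(m')$ disagreements on average. By the inequalities of Markov and Chebyshev, the batch contains a good set with conditional probability at least $1/2$. So with conditional probability at least $1/3$, at least a quarter of the batches do.

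Let $g$ be a quarter of the number of batches, rounded up, and let $v=gm'\ge KN^{-O(1)}$. By the union bound, there are fixed sets $\mathcal C_1,\dots,\mathcal C_g$ in distinct batches such that the event $\mathcal E$ that all are good has
$$\mathbb P(\mathcal E)\ge\tfrac13\exp(-K^{1-\epsilon/5})\binom Kv^{-1}\ge N^{-O(v)}.\tag{8}$$

**The upper bound.** We no longer condition on $S$. Condition instead on the items and rows of the clusters outside these sets, and on the unordered collection of $G$-pieces of each $\mathcal C_i$, for each $G\in\mathcal P$. The assembly of the pieces is uniform. The probability of an assembly and a run is
$$(m'!)^{-(r-1)g}\ Q_{\rm out}\prod_kP(\text{final history of }k),\tag{9}$$
where $k$ ranges over the $v$ assembled clusters and $Q_{\rm out}$ is the product of the probabilities of the outside answers. The assembly and the run determine whether $\mathcal E$ occurs.

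We compare (9) with the following artificial way of answering the algorithm. A $G$-piece is *full* once it has received the number of queries that the profile prescribes through stage $j$.

- Outside queries are answered using the true rows.
- Until it is full, a $G$-piece is answered by the predictor $\tilde f_G$, applied to its own history.
- When a query fills a piece, list the tuples of full pieces in its set $\mathcal C_i$ that include it and whose histories form an element of $\mathcal T_j$. Toss a fair coin. On heads, choose a tuple uniformly from the list and declare it a cluster.
- Later queries to a declared cluster are answered by the predictor $P$, applied to its joint history.

The lists use each piece's history at the moment it became full. The process aborts if it must choose from an empty list, if two declared clusters overlap, or if a full undeclared piece is queried.

Take an assembly and a run in $\mathcal E$. Each assembled cluster ends stage $j$ exactly when its last piece becomes full. Let $D_k$ be the length of the list at that time. A plausible tuple appears in only one list, so $\sum_kD_k\le vD$, and hence $\prod_kD_k\le D^v$. The artificial process therefore produces this run and declares this assembly with probability at least
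$$(2^rD)^{-v}\,Q_{\rm out}\prod_k\Bigg[\frac{P(\text{final history of }k)}{P(R_k^j)}\prod_{G\in\mathcal P}\tilde f_G(R_k^{j,G})\Bigg].$$
These probabilities sum to at most one. Comparison with (9) gives
$$\mathbb P(\mathcal E)\le(m'!)^{-(r-1)g}\Big(O(1)\,D\,P_{[s]}\Big/\prod_G\tilde f_G\Big)^v.$$
Combine this with (8), take logarithms and divide by $v$. Since $\log m\lesssim\log m'$, we obtain (7).

*Step 3. The finest partition maximizes $F$.* Let $\Pi=\Pi_{j-1}$, and let $\mathcal Q$ maximize $F$ over the coarsenings of $\Pi$. Then $F^*(\mathcal Q)=F(\mathcal Q)$. Applying (7) to $\mathcal Q$ with $\tilde f=f$ gives
$$\log\rho_{[s]}\lesssim\log P_{[s]}+\sum_{G\in\mathcal Q}\log\pi_G.\tag{10}$$

The product $\Gamma=P\prod_{G\in\mathcal Q}\pi_{j,G}$ is a probability law on tuples of histories, and its $G$-marginal is $\pi_{j,G}P$. All the ratios below are constant on $\mathcal T$ up to constant factors. This has two consequences.

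- Since $\rho_{j,[s]}(\mathcal T_j)\ge N^{-O(1)}$ and $\Gamma(\mathcal T_j)\le1$, inequality (10) also holds in reverse.
- By (10), $\Gamma(\mathcal T_j)\ge N^{-O(1)}$. So the projection of $\mathcal T_j$ on $G\in\mathcal Q$ has mass at least $N^{-O(1)}$ under $\pi_{j,G}P$, and at most one under $\pi_{j,G}f_{j,G}$. Hence $\log f_G\lesssim\log P_G$.

Together these give
$$F(\mathcal Q)\lesssim(|\mathcal Q|-1)\log m+\sum_{G\in\mathcal Q}\log P_G-\log P_{[s]}.$$
Now apply (7) to $\Pi$ with $\tilde f=P$, and use (3) inside each $G\in\mathcal Q$:
$$(|\Pi|-|\mathcal Q|)\log m\ \lesssim\ \sum_{G\in\mathcal Q}\log P_G-\sum_{B\in\Pi}\log P_B\ \lesssim\ (1-\epsilon)(|\Pi|-|\mathcal Q|)N.$$
Since $\log m=(1-\epsilon/2)N+o(1)$, this forces $\mathcal Q=\Pi$ for large $K$. Then (10) gives (6), because conditioning on $\mathcal T$ costs a factor $N^{O(1)}$.

Finally, (7) with $j=J$ and $\mathcal P=\{[s]\}$ reads $\log f_{[s]}\lesssim\log P_{[s]}$, which gives (5). ∎

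## Appendix C. Proof of Lemma 3

Pass to a subsequence on which the hierarchy is fixed.

*Step 1. Two entropy bounds.* We may assume $L\le N^3$. Otherwise, map the questions at random into $[\lfloor N^3\rfloor]$. A record has $O(N)$ entries, so some map is injective on its questions with $\mu$-probability at least $1/2$. Condition on this event and rename the questions. The values of $P$ are unchanged, and summing a policy over the original names gives a policy. So (4)–(6) are preserved. If this replacement is needed infinitely often, then $\lambda=\infty$ both before and after it.

Draw $Z\sim\mu$, and then draw a row $x$ from the posterior $\nu^{\otimes L}(x)P(Z\mid x)/P(Z)$. By (5),
$$\mathrm{KL}\big(\mathrm{law}(x,Z)\ \big\|\ \nu^{\otimes L}(x)\,\pi(z)P(z\mid x)\big)=O(\log N).\tag{11}$$
Restrict (11) to $(x,Z^j)$. The chain rule shows that the law of $x$ given $Z^j$ is at average relative entropy $O(\log N)$ from the posterior given $Z^j$. Adding the bound from (6), the law of $(x,Z^j)$ is at relative entropy $O(\log N)$ from $\nu^{\otimes L}(x)\prod_B\pi_{j,B}(z^{j,B})P(z^{j,B}\mid x)$. Under the latter law, the blocks are independent given $x$. Therefore
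$$\mathrm{TC}_j(Z^j\mid x)=O(\log N),\tag{12}$$
where $\mathrm{TC}_j$ denotes total correlation among the blocks of $\Pi_{j-1}$.

*Step 2. Wringing.* Let $Y_\ell$ be the transcript of question $\ell$ in $Z$: the sequence of (source, answer) pairs of each block in each stage, without time stamps. For uniform $\ell$, its mean length is at most $b'N/L$. There are $e^{O(d)}$ transcripts of length $d$, so $H(Y_\ell\mid\ell)=O((N/L)\log N)$.

For $j\le J\le s-1$, set $k_j=\lceil LN^{-j/s}\rceil$. Draw $u_j$ uniformly from $\{0,\dots,k_j-1\}$, and then draw $u_j$ independent uniform questions. Let $W_j$ list the transcripts $Y_\ell^j$ of these questions. Let $\Xi$ denote all these random draws, and let $W=(W_1,\dots,W_J)$. Then
$$H(W_j\mid\Xi)=O(N^{1-j/s}\log N).\tag{13}$$

We use two consequences of the chain rule. First, conditioning on a variable increases total correlation by at most that variable's entropy. Second, if $\phi$ acts separately on each block, then
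$$\mathrm{TC}(V)\ge\mathrm{TC}(\phi(V))+\mathrm{TC}(V\mid\phi(V)).\tag{14}$$

Start from (12) and condition on the $W_i$ with $i>j$, at the price given by (13). Next condition on the $W_i$ with $i<j$. This costs nothing by (14), since the profile is fixed and these are blockwise functions of $Z^j$. Finally, apply (14) to $k_j$ successive uniform questions and average. For a fresh uniform $\ell$, this yields
$$\mathrm{TC}_j(Y^j_\ell\mid x,\Xi,W,\ell)=O\big(N^{1-(j+1)/s}\log N\big)/k_j=o(N/L).\tag{15}$$

*Step 3. The conditional law of one question.* Let $\gamma$ be the conditional law of $(x_\ell,Y_\ell)$ given $(\ell,x_{-\ell},\Xi,W)$, where $x_{-\ell}$ denotes the other coordinates of $x$. Let $\mathfrak m_K$ be $L/N$ times the law of $\gamma$. Write $c(\gamma)$ and $I_{j,\mathcal P}(\gamma)$ for the means of the transcript length and of $\log\Lambda_{\mathcal P}(Y^j)$ under $\gamma$. By the length bound on records and by (4),
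$$\int c\,d\mathfrak m_K\le b',\qquad\int I_{j,\mathcal P}\,d\mathfrak m_K\ge(1-\epsilon)(|\mathcal P|-1).\tag{16}$$
The law $\gamma$ has three further properties.

**(a)** It has the form $\gamma(\xi,y)=\nu(\xi)P(y\mid\xi)\alpha(y)$ for some function $\alpha$. Indeed, given $Z$, the coordinates of $x$ are independent with their posterior laws, and $W$ is a function of $(Z,\Xi)$.

**(b)** Let $\mathrm{TC}_j(\gamma)$ be the total correlation of $Y^j$ given $x_\ell$ under $\gamma$. By (15), $\int\mathrm{TC}_j\,d\mathfrak m_K\to0$.

**(c)** A *situation* $\omega$ specifies a stage, a block, that block's transcript so far, and the source $a$ it queries next. Let
$$\Delta_{\xi,\omega}(\gamma)=\big|\gamma(x_\ell=\xi,\ \omega\text{ occurs and is answered }+1)-q_a(\xi)\,\gamma(x_\ell=\xi,\ \omega\text{ occurs})\big|.$$
Then $\int\Delta_{\xi,\omega}\,d\mathfrak m_K\to0$.

To prove (c), consider the law of the $i$-th answer in $Z$ given $x$, $\Xi$, $W$, its action and the preceding entries. Let $\chi_i$ be its total variation distance from the Bernoulli law prescribed by $x$. By (11), (13), the chain rule and Pinsker's inequality,
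$$\sum_i\mathbb E\chi_i^2\le O(\log N)+H(W\mid\Xi)=o(N).$$
The $i$-th action and the preceding entries determine whether query $i$ concerns $\ell$ in situation $\omega$. Hence $\int\Delta_{\xi,\omega}\,d\mathfrak m_K\le N^{-1}\sum_i\mathbb E\chi_i$, which tends to zero by the Cauchy–Schwarz inequality.

*Step 4. Passing to the limit.* Let $e(\gamma)$ be the probability that the transcript is nonempty, so that $\int e\,d\mathfrak m_K\le b'$. We first discard the laws with small $e$.

The variable $\log\Lambda_{\mathcal P}(Y^j)$ is bounded above. It vanishes outside the event $E$ that at least two blocks of $\Pi_{j-1}$ have nonempty transcripts through stage $j$. Let $\gamma^\otimes$ be the law obtained from $\gamma$ by making these blocks independent given $x_\ell$. The variational formula for relative entropy, applied to $\mathbf 1_E$, gives $\gamma(E)\le\mathrm{TC}_j(\gamma)+2\gamma^\otimes(E)$.

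By (a), $\gamma(x_\ell=\xi)\ge\nu(\xi)(1-e(\gamma))$. So $\gamma^\otimes(E)=O(e(\gamma)^2)$ when $e(\gamma)\le1/2$. The laws with $e\le\eta$ therefore contribute at most $O(\eta)+o(1)$ to the second integral in (16). Fix $\eta$ so that this is at most $\epsilon$.

The restriction of $\mathfrak m_K$ to $\{e>\eta\}$ has mass at most $\min\{L/N,b'/\eta\}$. These restrictions are tight by (16), because sublevel sets of $c$ are compact in total variation. Let $\mathfrak m$ be a weak subsequential limit. Its mass $t$ is finite and at most $\lambda$.

Property (a) is closed. The functions $c$, $\mathrm{TC}_j$ and $\Delta_{\xi,\omega}$ are nonnegative and lower semicontinuous, while $I_{j,\mathcal P}$ is bounded above and upper semicontinuous. Hence
$$\int c\,d\mathfrak m\le b',\qquad\int I_{j,\mathcal P}\,d\mathfrak m\ge(1-2\epsilon)(|\mathcal P|-1),$$
and $\mathfrak m$-almost every $\gamma$ satisfies (a) with all $\mathrm{TC}_j$ and all $\Delta_{\xi,\omega}$ equal to zero.

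*Step 5. Such a law comes from a protocol.* By (a), each $\xi\in\mathcal X$ has positive probability. Fix $\xi$. Since all $\mathrm{TC}_j$ vanish, $\gamma(y\mid\xi)$ is the product, over stages and blocks, of the law of the block's new entries given its own past. Expand each factor into decisions and answers. Since all $\Delta_{\xi,\omega}$ vanish, the answers have the prescribed probabilities. So
$$\gamma(y\mid\xi)=\alpha_\xi(y)P(y\mid\xi),$$
where $\alpha_\xi$ is the product of the decision probabilities of randomized block rules that may depend on $\xi$.

By (a), $\alpha_\xi=\alpha/\sigma(\xi)$, where $\sigma(\xi)=\sum_y\alpha(y)P(y\mid\xi)$. If the rules for $\xi$ are run at another parameter $\xi'$, they terminate with probability $\sigma(\xi')/\sigma(\xi)$, which is at most one. This holds for all $\xi$ and $\xi'$, so $\sigma$ is constant, and it equals one by normalization.

Thus the rules do not depend on $\xi$, and $x_\ell\sim\nu$ under $\gamma$. Draw $\gamma$ from $\mathfrak m/t$, and include it and the rules' private coins in the seed. This is the required protocol. ∎

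## Appendix D. Proofs of Corollaries 1 and 2

Encode the attribute as $x=\pm1$, so that each answer equals $x$ with probability $1-\delta$.

*Proof of Corollary 1.* Here $b_A$ is the infimum of $c/I$, where $I$ is the mutual information between the two transcripts given the seed. It suffices to consider a fixed seed.

Let $S$ be the sum of the answers of the first item when it stops. The posterior mean of $x$ is $M=\tanh(S\operatorname{artanh}\theta)$. Define $M'$ likewise for the second item, and set $\mu_i=\mathbb EM^i$ and $\mu_i'=\mathbb EM'^i$. We have $\Lambda=1+MM'$ and $\mu_1=0$. Expanding $\Lambda\log\Lambda$ under the product of the marginals gives
$$I=\sum_{i\ge2}\frac{(-1)^i\mu_i\mu_i'}{i(i-1)}\le\frac12\sum_{i\ge2}\frac{\mu_i^2+\mu_i'^2}{i(i-1)}.$$
For even $i$, we have $\mu_{i+1}^2=\mathrm{Cov}(M,M^i)^2\le\mathrm{Var}(M^i)$, so $\mu_i^2+\mu_{i+1}^2\le\mathbb EM^{2i}$. Since $\psi(u)=\sum_{i\ge2\text{ even}}u^i/(i(i-1))$, it follows that
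$$I\le\tfrac12\big(\mathbb E\psi(M^2)+\mathbb E\psi(M'^2)\big).$$
By Wald's identity, the first item receives $\mathbb E[xS]/\theta=\mathbb E[|S|\theta_{|S|}]/\theta$ queries on average. Also $M^2=\theta_{|S|}^2$. So $c/I$ is at least the stated minimum, with equality when both items stop at $|S|=d$ for a minimizer $d$.

If $d=1$ is a minimizer, this protocol is fixed-size and $b_{NA}=b_A$. Suppose it is not. For fixed numbers of queries the odd moments vanish, and the first display shows that equal numbers are optimal. Thus $b_{NA}=\min_r2r/\Psi_r$, where $\Psi_r=\sum_{i\ge2\text{ even}}\mu_i^2/(i(i-1))$ is computed with $r$ queries. The minimum is attained because $\Psi_r\le\log2$.

The value at $r=1$ exceeds $b_A$ by assumption. For $r\ge2$, the variable $M^2$ is not constant, so $\Psi_r<\mathbb E\psi(M^2)\le2r/b_A$. Hence $b_{NA}>b_A$. ∎

*Proof of Corollary 2.* Put $e_r=H(x\mid X_1,\dots,X_r)$, $i_r=\log2-e_r$ and $C=i_1$. Let
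$$D_r=rC-i_r=r\log2-H(X_1,\dots,X_r).$$
The sequence $D_r$ is convex and $D_0=D_1=0$. So $D_r/r$ and $D_r/(r-1)$ are nondecreasing.

Querying each source once gives $I_{1,\mathcal P}=D_s-\sum_GD_{|G|}\ge(|\mathcal P|-1)D_s/(s-1)$. Hence $b_{NA}\le s(s-1)/D_s$.

For the lower bound, note that $e_1\ge\delta\log(1/\delta)$, while $e_r\le(4\delta)^{r/2}$ by the Bhattacharyya bound. So for $\delta$ below an absolute constant,
$$e_1\le D_2/4,\qquad r^2e_r\le e_1\quad\text{for all }r\ge2.\tag{17}$$
Take a feasible pair $(t,\mathcal S)$. Let $r=|A_1|$, let $c_1$ be the expected number of stage-1 queries to $A_1$, and let $I_j$ be the information of the finest cut at stage $j$.

*The first merge satisfies $I_1\le c_1D_r/r$.* Fix the seed. A source that is sometimes queried more than once is queried at least $3/2$ times on average, because its first answer is uniform. Reducing it to one query saves at least $1/2$ query and loses at most $e_1$ of information. By (17), this does not decrease $I_1-c_1D_r/r$. After all such reductions, some $r'\le r$ sources are queried once and the rest never, and $D_{r'}\le r'D_r/r$.

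*The later merges satisfy $\sum_{j\ge2}I_j\le C(c-c_1)$.* Consider the sum, over the current blocks, of the mutual information between $x$ and the block's transcript given the seed. A query raises it by at most the channel capacity $C$ in expectation, and merge $j$ lowers it by exactly $I_j$. The stage-1 queries to $A_1$ and the first merge together contribute the information held by $A_1$ after stage 1. The final sum is at least this large, which proves the inequality.

The constraints give $tI_1\ge r-1$ and $t\sum_{j\ge2}I_j\ge s-r$. Therefore
$$tc\ge\frac{r(r-1)}{D_r}+\frac{s-r}{C}=\frac1C\Big(s-1+\frac1{1-g_r}\Big),\qquad g_r=\frac r{r-1}\cdot\frac{e_1-e_r}{i_r}<1.$$
For $r<s$, (17) gives $g_r\ge\frac{r+1}{r}\cdot\frac{e_1}{i_r}\ge g_s$. So the bound is smallest at $r=s$, where it equals $s(s-1)/D_s$. ∎
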